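\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[The minimax exponent of robust quickest detection]{The Minimax Exponent of Robust Quickest Detection for Independent Fractional Brownian Rough Paths}
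\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang and Chakraborty posed a robust quickest detection problem in which the signal is the concatenation of two independent rough paths, whose laws range over Wasserstein balls for the homogeneous $p$-variation distance. We find the exact exponent of its minimax risk when the nominal signals are $R$ replications of $d$-dimensional fractional Brownian motions with linear drifts. We assume that the smaller Hurst index $H$ exceeds $1/p$, that $H>1/4$ if $d\ge2$, and that the prior is comparable to the uniform law on an interval ending before the horizon. For balls of order $q\in[1,\infty]$ and radius $\ep\to0$, the risk is $\ep^{\beta+o(1)}$, where
\[
\frac1\beta=\frac1q+\frac{H}{k\kappa}.
\]
Here $k=\lfloor p\rfloor$ if $d\ge2$ and $k=1$ if $d=1$. The number $\kappa$ is the exponent of the optimal Bayes risk under fine sampling, which we also determine. It equals $1$ if the Hurst index or the volatility changes. Otherwise it is an explicit function of $H$ and $dR$ with values in $[0,1)$, and $\beta=0$ when it vanishes. We construct a stopping rule and a least favorable pair of laws, both optimal at the level of exponents.
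\end{abstract}
\maketitle

\section{Introduction}

\subsection{Classical and robust quickest detection}
In Bayesian quickest detection, the law of a signal changes at an unobserved time $\theta$. The observer chooses a stopping time $\tau$ to minimize
\[
\PP(\tau<\theta)+c\,\E[(\tau-\theta)^+].
\]
The Brownian drift problem goes back to Shiryaev \cite{Sh}, and \cite{TV} gives an asymptotic theory for dependent data. For fractional noise, CUSUM is optimal for a Lorden-type criterion and special drifts \cite{CF}. A Bayesian interval criterion is treated in \cite{MSZ}, and offline tests for a change of Hurst index or volatility in \cite{Bi}.

Robust detection replaces the two laws by uncertainty classes. For independent observations, this problem has been reduced to least favorable distributions under a stochastic boundedness condition \cite{UVM}, and studied for Wasserstein balls \cite{XLV}. These results constrain the law of one observation at a time.

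\subsection{Quickest detection on rough path space}
Wang and Chakraborty \cite{WC} put the uncertainty on whole paths. Their signal follows one rough path up to $\theta$ and an independent one afterwards. The two laws may vary in Wasserstein balls whose transport cost is the homogeneous $p$-variation distance. Assuming that a least favorable pair exists, they reduce the problem to ordinary optimal stopping. They do not compute the minimax risk or identify such a pair.

We ask how the minimax risk depends on the radius of the balls, what a worst perturbation looks like, and whether the rough path geometry affects the answer.

\subsection{Changes that are visible at every scale}
A change of volatility or Hurst index can be seen on arbitrarily short intervals. A change of drift cannot. However, concatenating two independent fractional Brownian motions also removes the correlation between past and future. Each dyadic scale around $\theta$ carries the same amount of evidence about this loss of memory, and that evidence competes with the number of candidate change-points.

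The same competition governs the problem of Davis and Monroe \cite{DM} on a square-root drift started at a random time, resolved by Yaskov \cite{Ya}. It also governs the entropy criterion of Berger and Peres for trails on trees \cite{BP}. Those results decide whether two laws are singular. The dependence between parts of a fractional Brownian path is studied in \cite{NS,Pi}. The minimax risk requires a large deviation estimate as well: we need the probability that a path with no change imitates one across a given range of scales.

\subsection{Contribution}
All results are under Assumption~\ref{asm}. It covers independent fractional Brownian regimes with linear drifts and a prior comparable to the uniform law on $[0,1]$, with paths defined on $[0,2]$.
\begin{enumerate}[wide,labelindent=0pt,label=(\roman*)]
\item \emph{The minimax exponent.} For Wasserstein balls of order $q$ and radius $\ep$, the minimax risk is $\ep^{\beta+o(1)}$ with $1/\beta=1/q+H/(k\kappa)$ (Theorem~\ref{thm:main}).

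\item \emph{A least favorable model.} The maximin risk has the same exponent. It is attained by perturbing only the pre-change law, on one short interval (Section~\ref{sec:lf}).

\item \emph{The optimal risk under sampling.} With mesh $1/m$, the optimal Bayes risk is $m^{-\kappa+o(1)}$ (Theorem~\ref{thm:sample}). When the Hurst index and the volatility are unchanged, $\kappa$ is given by the variational formula \eqref{eq:kappa}.

\item \emph{The role of the lift.} For $d\ge2$, a rough path within distance $\delta$ of a fractional Brownian rough path has its trajectory on $[0,1]$ within a random multiple of $\delta^{\lfloor p\rfloor}$ (Lemma~\ref{lem:rigid}). As a result, $\beta$ jumps at integer values of $p$ whenever $d\ge 2$ and $\kappa>0$.
\end{enumerate}
Several methods are borrowed. The spectral estimate is of Kac--Murdock--Szeg\H{o} type \cite{KMS}, and scale-dependent thresholds are standard in multiscale testing \cite{DS}. The truncated second moment argument follows the treatment of thick points in multiplicative chaos \cite{Be}. Lemma~\ref{lem:rigid} uses the H\"older roughness of Hairer and Pillai \cite{HP}. Bounding adversarial risk from below by transporting one hypothesis onto the other appears in \cite{BCM}.

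\subsection{Structure of the paper}
Section~\ref{sec:prelim} collects facts on rough paths and fractional noise. Section~\ref{sec:setup} states the results and proves two geometric lemmas. Section~\ref{sec:det} constructs the detector and treats sampled observations. Section~\ref{sec:adv} proves the minimax theorem. The spectral computation is in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Constants $c,C>0$ may depend on the model and may change from line to line.

\subsection{Geometric $p$-rough paths}
We follow \cite{FV}. A geometric $p$-rough path $\bx$ over $\R^d$ takes values in the free nilpotent group $G^{\lfloor p\rfloor}(\R^d)$ and starts at the identity. Its increments are $\bx_{s,t}=\bx_s^{-1}\bx_t$, and its first level is denoted by $x$. With $\|\cdot\|$ the Carnot--Carath\'eodory norm,
\[
d_{p\text{-var}}(\bx,\bz)=\Big(\sup_{(t_i)}\sum_i\big\|\bx_{t_i,t_{i+1}}^{-1}\bz_{t_i,t_{i+1}}\big\|^p\Big)^{1/p}.
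\]
The group has step
\[
k=\lfloor p\rfloor\quad\text{if }d\ge2,\qquad k=1\quad\text{if }d=1.
\]
The norm is symmetric and subadditive. If $\log g=\xi_1+\dots+\xi_k$ is the decomposition into levels, then $\|g\|\asymp\max_i|\xi_i|^{1/i}$ \cite[Chapter 7]{FV}.

Let $p>1/H$, and let $H>1/4$ if $d\ge2$. Fractional Brownian motion with index $H$ then has a canonical geometric $p$-rough path lift. On each interval, the lift is almost surely a function of the first-level increments in that interval. For $1/p<\alpha<H$, its homogeneous $\alpha$-H\"older norm has moments of all orders. See \cite{CQ} and \cite[Chapters 9 and 15]{FV}.

\subsection{Past and future of fractional Brownian motion}
Let $B$ be a two-sided scalar fractional Brownian motion, and let $\mathcal H$ be the closed span in $L^2$ of $\{B_u:u>0\}$. The reflection $B_{-u}\mapsto B_u$ identifies the span of the past with $\mathcal H$. Define an operator $K$ on $\mathcal H$ by $\langle KB_u,B_v\rangle=\E[B_{-u}B_v]$. Write $E_V$ for the orthogonal projection onto $V$, and set
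\[
\rho_0=|\cos\pi H|<1,\qquad \ell_b=1+\log b,\qquad
\mathcal N=\{0\}\cup\big\{\lfloor\exp(i^{H/(1+H)})\rfloor:i=0,1,2,\dots\big\}.
\]

\begin{definition}
For an integer $b\ge1$, the \emph{sparse block} of length $b$ is the span of $B_{1/2+u}-B_{1/2}$, $u\in\mathcal N\cap[0,b]$. The \emph{full block} is the closed span of all increments in $[1/2,1/2+b]$. A \emph{block} of length $b$ is any closed subspace between these two.
\end{definition}

The sparse blocks increase with $b$ and have dimension $O(\ell_b^{1+1/H})$.

\begin{lemma}\label{lem:spec}
The operator $K$ is self-adjoint with norm $\rho_0$. The following bounds are uniform in the subspaces involved.
\begin{enumerate}[label=(\alph*)]
\item If $V$ lies in the closed span of $\{B_v:u\le v\le8u\}$ for some $u>0$, then $\|E_VK\|_{\HS}\le C$.
\item If $V$ is a block, then $\|(I-E_V)KE_V\|_{\HS}\le C$.
\item Let $V_-,V_+$ be blocks, let $b$ be the smaller of their lengths, and let $(\rho_i)$ be the singular values of $E_{V_-}KE_{V_+}$. For every smooth even $G$ on $[-\rho_0,\rho_0]$ with $G(0)=0$,
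\[
\sum_iG(\rho_i)=\frac{\log b}{2\pi}\int_\R G\Big(\frac{\rho_0}{\cosh\pi\xi}\Big)d\xi+O\big(\sqrt{\ell_b}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Let $\zeta_-$ and $\zeta_+$ be linear functionals of the increments on the two sides of any fixed time. Since $\|K\|=\rho_0$,
\begin{equation}\label{eq:cut}
(1-\rho_0)\big(\|\zeta_-\|_2^2+\|\zeta_+\|_2^2\big)\le\|\zeta_-+\zeta_+\|_2^2\le(1+\rho_0)\big(\|\zeta_-\|_2^2+\|\zeta_+\|_2^2\big).
\end{equation}
Let $\Delta_i$ be increments over non-overlapping intervals of lengths $h_i$. Applying \eqref{eq:cut} at both ends of the $j$-th interval gives
\begin{equation}\label{eq:coef}
\Big\|\sum_ia_i\Delta_i\Big\|_2\ge(1-\rho_0)|a_j|h_j^H\qquad\text{for every }j.
\end{equation}

\section{Robust quickest detection with fractional rough paths}\label{sec:setup}

\subsection{Problem setup}
We observe $R\ge1$ replications of a $d$-dimensional signal with a common change-point, and put $n=dR$. Let $\Omega$ be the space of $R$-tuples of geometric $p$-rough paths over $\R^d$ on $[0,2]$. Let $\mathsf d$ be the maximum of the $R$ distances $d_{p\text{-var}}$.

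Fix $H_1,H_2\in(0,1)$ and $\sigma_1,\sigma_2>0$, and set $H=\min(H_1,H_2)$. Let $\mu_i^\circ$ be the law of $R$ independent canonical lifts of $\sigma_iB^{H_i}$, where $B^{H_i}$ has $d$ independent standard coordinates.

\begin{assumption}\label{asm}
We have $p>1/H$, and $H>1/4$ if $d\ge2$. Each nominal law $\mu_i$ is equivalent to $\mu_i^\circ$, and $d\mu_i/d\mu_i^\circ$ and its reciprocal have moments of all orders under $\mu_i^\circ$. The prior $\nu$ is carried by $[0,1]$, where its density is bounded above and away from zero.
\end{assumption}

Linear drifts are allowed, since linear functions belong to the Cameron--Martin space on a bounded interval \cite{NVV}.

Given laws $\lambda_1,\lambda_2$ on $\Omega$, let $(\X^{(1)},\X^{(2)},\theta)$ have law $\lambda_1\otimes\lambda_2\otimes\nu$, with expectation $\E^{\lambda_1,\lambda_2}$. As in \cite{WC}, the observed path is
\[
\X_{0,t}=\X^{(1)}_{0,t}\quad(t<\theta),\qquad \X_{0,t}=\X^{(1)}_{0,\theta}\otimes\X^{(2)}_{\theta,t}\quad(t\ge\theta).
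\]
We call the change \emph{singular} if $(H_1,\sigma_1)\ne(H_2,\sigma_2)$, and \emph{regular} otherwise.

The \emph{reference model} has laws $\mu_1^\circ,\mu_2^\circ$ and the uniform prior. Its expectation is $\E^\circ$. In this model $P_t$ is the law of $\X$ given $\theta=t$, and $P_\infty=\mu_1^\circ$. The corresponding expectations are $\E_t$ and $\E_\infty$. For $0\le f\le1$ and $0<\eta<1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
c_\eta(\E^\circ f)^{1+\eta}\le\E^{\mu_1,\mu_2}f\le C_\eta(\E^\circ f)^{1-\eta}.
\end{equation}
Here $f$ may depend on $(\X^{(1)},\X^{(2)},\theta)$ and on independent auxiliary variables. Polynomial exponents are therefore the same in the two models.

\subsection{Quickest detection objective}
Let $Y$ be either of the two losses of \cite{WC},
\[
Y_t=\1_{\{t<\theta\}}+c_1(t-\theta)^+\qquad\text{or}\qquad Y_t=c_2(t-\theta)^-+c_1(t-\theta)^+,
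\]
with $c_1,c_2>0$. We use only that, for $t\in[0,2]$,
\begin{equation}\label{eq:loss}
c|t-\theta|\le Y_t\le C\big(\1_{\{t<\theta\}}+(t-\theta)^+\big).
\end{equation}
For $q\in[1,\infty]$, let $W_q(\lambda,\mu)$ be the infimum of $\|\mathsf d\|_{L^q}$ over all couplings of $\lambda$ and $\mu$. Put $\mathcal P_i(\ep)=\{\lambda:W_q(\lambda,\mu_i)\le\ep\}$. For $R=1$ and $q<\infty$, these are the ambiguity sets of \cite[Section 5.3]{WC}, with budget $\ep^q$. Define
\[
\overline J(\ep)=\inf_\tau\sup_{\lambda_i\in\mathcal P_i(\ep)}\E^{\lambda_1,\lambda_2}[Y_\tau],\qquad
\underline J(\ep)=\sup_{\lambda_i\in\mathcal P_i(\ep)}\inf_\tau\E^{\lambda_1,\lambda_2}[Y_\tau],
\]
where $\tau\le2$ ranges over the stopping times of the observed rough path.

Let $J_m$ be the infimum of $\E^{\mu_1,\mu_2}[Y_\tau]$ over the stopping times $\tau\le2$ that take values in the grid $\{j/m\}$ and observe only the first level on that grid.

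\subsection{The optimal exponents}
For a singular change, set $\kappa=1$. For a regular change, set
\begin{equation}\label{eq:kappa}
\psi(s)=\frac{n}{2\pi^2}\Big(\arcsin^2(s\rho_0)-s\arcsin^2\rho_0\Big),\qquad
\kappa=\max_{0\le s\le1}\min\big\{2s-1,\ s-1-\psi(s)\big\}.
\end{equation}
The function $\psi$ is convex and $\psi(1)=0$. Hence, in the regular case, $0\le\kappa<1$, and $\kappa>0$ if and only if
\begin{equation}\label{eq:I}
\psi'(1)=n\Big(\frac{h\tan\pi h}{\pi}-\frac{h^2}{2}\Big)>1,\qquad h=|H-\tfrac12|.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, for every $q\in[1,\infty]$,
\[
\lim_{\ep\downarrow0}\frac{\log\overline J(\ep)}{\log\ep}
=\lim_{\ep\downarrow0}\frac{\log\underline J(\ep)}{\log\ep}
=\beta:=\frac{\kappa}{\kappa/q+H/k}.
\]
The same holds if only the pre-change law is uncertain.
\end{theorem}

\begin{theorem}\label{thm:sample}
Under Assumption~\ref{asm}, $J_m=m^{-\kappa+o(1)}$ as $m\to\infty$.
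\end{theorem}

\begin{example}
Suppose that the volatility changes, $2<1/H<p<3$ and $q=\infty$. The minimax risk is $\ep^{1/H+o(1)}$ for a scalar signal and $\ep^{2/H+o(1)}$ for a planar one.
\end{example}

\begin{example}
Suppose that only a linear drift changes. By \eqref{eq:I}, the minimax risk decays polynomially if and only if $dR\ge77$ when $H=0.35$. For scalar replications with $H=0.1$ the condition is $R\ge4$, and with $H=0.04$ one replication suffices. For $H=1/2$ no number suffices. The exponent does not depend on the drifts.
\end{example}

\begin{remark}
When $\kappa=0$, Theorem~\ref{thm:main} says that the risk does not decay like any positive power of $\ep$. It does not estimate $\overline J(\ep)-\overline J(0)$. Independence of the regimes is part of the general framework of \cite{WC} and is essential here. The model in which a single fractional Brownian motion drives both regimes is not covered.
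\end{remark}

\subsection{Properties of the rough path distance}
The first lemma bounds the cost of replacing a short piece of a path.

\begin{lemma}\label{lem:surgery}
Let $a\le1\le A$. Suppose that $\bx,\bz\in\Omega$ have the same increments within $[0,u]$ and within $[v,2]$. Suppose that all their components have $p$-variation at most $a$ on $[u,v]$, and that those of $\bx$ have $p$-variation at most $A$ on $[0,2]$. Then $\mathsf d(\bx,\bz)\le CAa^{1/k}$.
\end{lemma}
\begin{proof}
We may take $R=1$. An interval $[s,t]$ of a partition contributes only if it meets $(u,v)$. In that case put $s'=s\vee u$ and $t'=t\wedge v$. Chen's identity gives
\[
\bx_{s,t}^{-1}\bz_{s,t}=f^{-1}gf,\qquad g=\bx_{s',t'}^{-1}\bz_{s',t'},\quad f=\bx_{t',t}.
\]
The sum of $\|g\|^p$ over the partition is at most $(2a)^p$, and $f$ is the identity for all but at most one interval. For that interval, dilate by $1/A$. Then $\|f\|\le1$ and $|\log g|\le Ca/A$. Hence $|\log(f^{-1}gf)|\le Ca/A$, and $\|f^{-1}gf\|\le C(a/A)^{1/k}$. Undoing the dilation proves the claim.
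\end{proof}

The second lemma shows that there is no cheaper way to move a fractional Brownian trajectory, even for an adversary who may alter the higher levels freely. It is the only step that needs the horizon to extend beyond the support of the prior.

\begin{lemma}\label{lem:rigid}
For $i=1,2$ there is a function $\Xi_i$ on $\Omega$, with all moments finite under $\mu_i^\circ$, such that for $\mu_i^\circ$-almost every $\bx$ and every $\bz\in\Omega$,
\[
\sup_{s\le1}|z_s-x_s|\le\Xi_i(\bx)\,\mathsf d(\bx,\bz)^k.
\]
\end{lemma}
\begin{proof}
We may take $R=1$. The case $k=1$ is immediate, so let $k\ge2$ and $d\ge2$. In this proof write $H$ for $H_i$. Choose $1/p<\alpha<H<\alpha'<2\alpha$. Let $A$ be one plus the $\alpha$-H\"older norm of $\bx$, and put
\[
L=1\wedge\inf_{I,v}|I|^{-\alpha'}\operatorname{osc}_I(v\cdot x).
\]
The infimum is over dyadic subintervals $I$ of $[1,2]$ and unit vectors $v\in\R^d$.

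\emph{Step 1: $1/L$ has all moments.} Fix $v$ and an interval $I$ of length $h$, and split $I$ into $M$ equal parts. By \eqref{eq:coef}, each of the $M$ increments has conditional standard deviation at least $c(h/M)^H$ given the earlier ones. Thus
\[
\mu_i^\circ\big(\operatorname{osc}_I(v\cdot x)\le y\big)\le C_M(y/h^H)^M.
\]
Let $y<1$. On $\{L<y,\ A\le1/y\}$, some dyadic $I$ of length $h$ satisfies $\operatorname{osc}_I(v\cdot x)\le2yh^{\alpha'}$ for some $v$ in a fixed $y^2h^{\alpha'}$-net of the sphere. For large $M$, this event has probability at most
\[
C_M\sum_{h\text{ dyadic}}h^{-1}(y^2h^{\alpha'})^{-d}(yh^{\alpha'-H})^M\le C_M'y^{M-2d}.
\]
Since $A$ has all moments, so does $1/L$.

\emph{Step 2: conjugation along the path.} Put $\delta=\mathsf d(\bx,\bz)$ and $g_{s,t}=\bx_{s,t}^{-1}\bz_{s,t}$, so that $\|g_{s,t}\|\le\delta$. Fix $s\le1$. For $t\in[1,2]$, Chen's identity gives
\[
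\bx_{s,t}^{-1}\,g_{0,s}\,\bx_{s,t}=g_{0,t}\,g_{s,t}^{-1}.
\]
Let $\xi(t)=\xi_1(t)+\dots+\xi_k(t)$ be the logarithm of this element, and let $M_j=\sup_{t\in[1,2]}|\xi_j(t)|$. Then
\begin{equation}\label{eq:ends}
M_1=|z_s-x_s|,\qquad M_k\le C\delta^k.
\end{equation}
For $u,t\in[1,2]$ we have $\xi(t)=\exp(-\operatorname{ad}\log\bx_{u,t})\,\xi(u)$. Taking level $j+1\le k$ gives
\[
\big|\xi_{j+1}(t)-\xi_{j+1}(u)+[x_t-x_u,\xi_j(u)]\big|\le CA^k|t-u|^{2\alpha}\max_{l<j}M_l,
\]
where the maximum is zero for $j=1$.

A nonzero homogeneous tensor of positive degree cannot commute with both $e_1$ and $e_2$. By compactness, there is therefore a unit vector $v$, depending on $\xi_j(u)$, such that $|[y,\xi_j(u)]|\ge c|\xi_j(u)||v\cdot y|$ for all $y\in\R^d$. In a dyadic interval of length $h$ containing $u$, choose $t$ with $|v\cdot(x_t-x_u)|\ge Lh^{\alpha'}/2$. We obtain, for every dyadic $h\le1$,
\begin{equation}\label{eq:norris}
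cLh^{\alpha'}M_j\le2M_{j+1}+CA^kh^{2\alpha}\max_{l<j}M_l.
\end{equation}

We claim that $\max_{l\le j}M_l\le C(A/L)^CM_j$ for all $j\le k$. This is trivial for $j=1$. Suppose it holds for some $j<k$. Since $2\alpha>\alpha'$, we can choose a dyadic $h\ge c(L/A)^{C'}$ for which the last term of \eqref{eq:norris} is at most half the left side. This gives the claim for $j+1$, with a larger constant. The claim for $j=k$ and \eqref{eq:ends} prove the lemma, with $\Xi_i=C(A/L)^C$.
\end{proof}

\section{Detector based on block likelihood ratios}\label{sec:det}

We work in the reference model. \emph{Cell $j$} is the interval $((j-1)/m,j/m]$.

\subsection{Detector function}
Suppose that the change is regular. Rescale so that cell $j$ becomes $(-1/2,1/2]$ and the noise is standard. Take a block $V_+$ on its right and a reflected block $V_-$ on its left, both within the observation interval, and use them in each of the $n$ coordinates.

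For every $t$ in the cell, the two blocks are independent under $P_t$ and have the same marginals as under $P_\infty$. Let $\Lambda$ be the likelihood ratio of $P_t$ to $P_\infty$ on the two blocks. It does not depend on $t$. For sparse blocks of equal length $b$, we write $\Lambda_{j,b}$. For $s\in[0,1]$, define a law on the whole path by
\[
dQ=\frac{\Lambda^s}{\E_\infty\Lambda^s}\,dP_\infty.
\]

\begin{lemma}\label{lem:LR}
Fix $s\in[0,1]$, and let $b$ be the smaller block length. The following hold uniformly in $m$, $j$ and the blocks.
\begin{enumerate}[label=(\alph*)]
\item $\log\E_\infty\Lambda^s=\psi(s)\log b+O(\sqrt{\ell_b})$.
\item Under $Q$, the variable $\log\Lambda$ has mean $\psi'(s)\log b+O(\sqrt{\ell_b})$ and fourth central moment $O(\ell_b^2)$. For $1\le r\le b$, the same holds for $\log\Lambda_{j,r}$ with $r$ in place of $b$.
\item Let an event $A$ depend on finitely many increments that belong to $V_-$ and lie at distances in $[u,8u]$ from the center of the cell. Then $Q(A)\le CP_\infty(A)$.
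\item The variances of any linear functional of the first level under $Q$, $P_\infty$ and any $P_t$ agree up to constant factors.
\end{enumerate}
\end{lemma}
\begin{proof}
The coordinates are independent, so we describe one. Let $\mathbf K$ be the symmetric operator on $V_-\oplus V_+$ with zero diagonal and off-diagonal entry $E_{V_-}KE_{V_+}$. Its nonzero eigenvalues are $\pm\rho_i$, and $\sum\rho_i^2=O(\ell_b)$ by Lemma~\ref{lem:spec}(c). The covariance operator of the blocks is $I+\mathbf K$ under $P_\infty$. It is $I$ under $P_t$, for $t$ in the cell. In the eigencoordinates $e_i^\pm$, this coordinate contributes
\begin{equation}\label{eq:logLR}
\frac12\sum_i\Big(\log(1-\rho_i^2)-\frac{\rho_i}{1+\rho_i}(e_i^+)^2+\frac{\rho_i}{1-\rho_i}(e_i^-)^2\Big)
\end{equation}
to $\log\Lambda$. Under $Q$ the blocks are centered Gaussian with covariance $v(\mathbf K)$, where $v(\rho)=(1+\rho)/(1+s\rho)$. The conditional law of the rest of the path is unchanged. Together with \eqref{eq:cut}, this proves (d).

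Gaussian integration gives
\begin{equation}\label{eq:mgf}
\log\E_\infty\Lambda^s=\frac n2\sum_i\big(s\log(1-\rho_i^2)-\log(1-s^2\rho_i^2)\big).
\end{equation}
For $0\le u<1$ we have
\[
-\int_\R\log\Big(1-\frac{u^2}{\cosh^2\pi\xi}\Big)d\xi=\frac2\pi\arcsin^2u.
\]
Indeed, both sides vanish at zero, and the substitution $y=\tanh\pi\xi$ shows that the left side has derivative $4\arcsin u/(\pi\sqrt{1-u^2})$. Lemma~\ref{lem:spec}(c) now gives (a). Applied to the derivative of \eqref{eq:mgf} in $s$, it gives the mean of $\log\Lambda$ under $Q$.

The quadratic form in \eqref{eq:logLR} has Hilbert--Schmidt norm $O(\sqrt{\ell_b})$, and that of $\log\Lambda_{j,r}$ has norm $O(\sqrt{\ell_r})$. The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. With (d), this proves both moment bounds in (b).

For the remaining mean, let $\mathbf E$ project onto the two sparse blocks of length $r$. By Lemma~\ref{lem:spec}(b), $\mathbf K$ is at bounded Hilbert--Schmidt distance from $\mathbf E\mathbf K\mathbf E+(I-\mathbf E)\mathbf K(I-\mathbf E)$. Both operators have norm at most $\rho_0$. By the resolvent identity, the $Q$-covariance of the small blocks is then at bounded Hilbert--Schmidt distance from $v(\mathbf E\mathbf K\mathbf E)$, taken on the range of $\mathbf E$. The latter is their covariance under the tilt by $\Lambda_{j,r}^s$. By Cauchy--Schwarz, the means of $\log\Lambda_{j,r}$ under the two tilts differ by $O(\sqrt{\ell_r})$. This proves (b).

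Finally,
\[
1-\frac{v(\rho)+v(-\rho)}2=\frac{s(1-s)\rho^2}{1-s^2\rho^2}\in[0,\rho^2/2].
\]
So the $Q$-covariance of $V_-$ is $I-\Delta$, with $0\le\Delta\le\frac12E_{V_-}K^2E_{V_-}$. Let $\Delta'$ be the compression of $\Delta$ to the span of the increments that determine $A$. Then $0\le\Delta'\le1/2$, and $\operatorname{tr}\Delta'\le C$ by Lemma~\ref{lem:spec}(a). The density of $N(0,I-\Delta')$ with respect to $N(0,I)$ is at most $\det(I-\Delta')^{-1/2}\le e^{\operatorname{tr}\Delta'}$. This proves (c).
\end{proof}

\subsection{Statistical guarantees}
The next proposition provides the upper bounds in both theorems.

\begin{proposition}\label{prop:upper}
There are stopping rules $\tau_m\le1$, with values in the grid $\{j/m\}$ and using only the first level on that grid, such that for every $\eta>0$,
\[
\E^\circ\Big[\sup\Big\{Y_{\tau_m(X+w)}:\ \sup_{t\le1}|w_t|\le m^{-H-\eta}\Big\}\Big]\le m^{-\kappa+o(1)}.
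\]
\end{proposition}
The supremum involves only finitely many values of $w$, so it is universally measurable.
\begin{proof}
\emph{Singular change.} Let $g=\lceil\exp\sqrt{\log m}\rceil$. At time $j/m$, for $j\ge g$, compute the root mean square of the last $g$ increments of the first coordinate. Stop when it is closer to $\sigma_2m^{-H_2}$ than to $\sigma_1m^{-H_1}$, and at time $1$ at the latest. For large $m$, these two values are at most $Cm^{-H}$ and differ by at least $cm^{-H}$.

The correlations of fractional Gaussian noise decay polynomially, so the correlation matrix of $g$ consecutive increments has norm $O(g^{1-c})$. Consider a window lying on one side of $\theta$. By Gaussian concentration, its root mean square has relative error larger than a fixed constant with probability at most $2\exp(-cg^c)=O(m^{-2})$. The perturbation changes the statistic by at most $2m^{-H-\eta}$. Hence, outside an event of probability $O(1/m)$, we have $\theta\le\tau_m\le\theta+(g+1)/m$ for every admissible $w$. The risk is at most $m^{-1+o(1)}$.

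\emph{Regular change.} For each cell $j$ and each power of two $b\le\min(j-1,m-j)$, put
\[
\omega_{j,b}=\begin{cases}b/m,&2b\le j-1,\\1,&2b>j-1.\end{cases}
\]
Test $(j,b)$ takes place at time $(j+b)/m$, and it fires if $\Lambda_{j,b}\ge m/\omega_{j,b}$. Let $\tau_m$ be the first firing time, or $1$ if no test fires. Up to a constant, $\omega_{j,b}$ bounds the delay incurred when this is the last test to miss a change in cell $j$.

We first control the perturbation. Each test uses at most $g=O((\log m)^{1+1/H})$ coordinates in orthonormal bases of its blocks. By \eqref{eq:coef}, $w$ changes each coordinate by at most $Cgm^{-\eta}$. By \eqref{eq:cut}, all coordinates of all tests are at most $\log m$ in absolute value, outside an event of probability $O(1/m)$. The form \eqref{eq:logLR} has bounded operator norm. So, outside that event and for large $m$, no admissible $w$ changes any $\log\Lambda_{j,b}$ by more than $1$. Below, $\Lambda_{j,b}$ is evaluated on $X$.

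Let $s$ be a maximizer in \eqref{eq:kappa}. A false alarm requires $\Lambda_{j,b}\ge m/(e\omega_{j,b})$ for a test completed before $\theta$. By Markov's inequality, this has probability at most $C\Sigma$, where
\[
\Sigma=\sum_{j,b}(\omega_{j,b}/m)^s\,\E_\infty\Lambda_{j,b}^s.
\]

Now let $\theta=t$ lie in cell $j\ge2$. If test $(j,1)$ fires or does not exist, the delay is at most $2/m$. Otherwise, take the largest $b$ such that the tests $(j,1),(j,2),\dots,(j,b)$ exist and do not fire. If $2b\le j-1$, then either test $(j,2b)$ fires or $j+2b>m$, so the delay is at most $3b/m$. If $2b>j-1$, the delay is at most $1$. In all cases it is at most
\[
\frac2m+3\sum_b\omega_{j,b}\1_{\{\Lambda_{j,b}<em/\omega_{j,b}\}}.
\]
Moreover,
\[
P_t(\Lambda_{j,b}<y)=\E_\infty[\Lambda_{j,b};\Lambda_{j,b}<y]\le y^{1-s}\,\E_\infty\Lambda_{j,b}^s.
\]
Each cell, including the first, has prior mass $1/m$. By \eqref{eq:loss}, the expectation in the proposition is therefore at most $C/m+C\Sigma$.

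It remains to bound $\Sigma$. For fixed $b$, at most $b$ cells have $\omega_{j,b}=1$. By Lemma~\ref{lem:LR}(a), the terms with this $b$ sum to at most
\[
m^{o(1)}\big(m^{1-2s}b^{s+\psi(s)}+m^{-s}b^{1+\psi(s)}\big)\le m^{1-2s+o(1)}b^{s+\psi(s)}.
\]
Since $1\le b\le m$, this is at most
\[
m^{o(1)}\max\big(m^{1-2s},\,m^{1-s+\psi(s)}\big)=m^{-\kappa+o(1)}.
\]
There are $O(\log m)$ values of $b$, which completes the proof.
\end{proof}

\subsection{Spurious change-points}\label{sec:spurious}
Let the change be regular. We show that, with probability at least $m^{-\kappa-o(1)}$, a path with no change carries enough evidence of one to make waiting costly. The function
\[
\Phi(\gamma,s)=1-(2-\gamma)s+\gamma\psi(s),\qquad(\gamma,s)\in[0,1]^2,
\]
is affine in $\gamma$ and convex in $s$, and $\min_s\max_\gamma\Phi=-\kappa$. We fix $(\gamma,s)$ as follows and put $\chi=s\psi'(s)-\psi(s)$.
\begin{itemize}
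\item If $\kappa>0$, take a saddle point of $\Phi$. Then $s$ is a maximizer in \eqref{eq:kappa}, so $1/2<s<1$. Hence $\gamma\psi'(s)=2-\gamma$. It follows that $\gamma>0$ and $\gamma\chi=1+\kappa$.
\item If $\kappa=0$, take $\gamma=s=1$. Then $\chi=\psi'(1)\in[0,1]$.
\end{itemize}
With $\chi_0=(1-\chi)^+$, both cases satisfy
\begin{equation}\label{eq:saddle}
\gamma-2+\gamma\psi'(s)=-\chi_0,\qquad1-\gamma\chi=\chi_0-\kappa.
\end{equation}

Let $b=\lfloor m^\gamma/10\rfloor$, and let $\mathcal J$ be the set of integers in $[m/3,m/2]$. For $j\in\mathcal J$, take a left block of length $j-1$ and a right block of length $b$. We require each to contain all grid increments in its interval. Let $\Lambda_j$ be the likelihood ratio of these blocks, and let $Q_j$ be the tilt by $\Lambda_j^s$.

\begin{proposition}\label{prop:second}
Let $G_j'$ be any events with $Q_j(G_j')\ge1/2$, and put $S=bm^{-2}\sum_{j\in\mathcal J}\Lambda_j\1_{G_j'}$. Then
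\[
\E_\infty\Big[\frac S{1+S}\Big]\ge m^{-\kappa-o(1)}.
\]
\end{proposition}
\begin{proof}
Fix $\eta>0$ and let $m$ be large. For powers of two $r\le b$, define
\[
A_{j,r}=\{\Lambda_{j,r}\ge r^{\psi'(s)}m^{-\eta}\},\qquad
G_j=G_j'\cap\big\{|\log\Lambda_j-\gamma\psi'(s)\log m|\le\eta\log m\big\}\cap\bigcap_rA_{j,r}.
\]
By Lemma~\ref{lem:LR}(b), each of the $O(\log m)$ added conditions fails with $Q_j$-probability $O_\eta((\log m)^{-2})$. Hence $Q_j(G_j)\ge1/3$. By Lemma~\ref{lem:LR}(a),
\begin{equation}\label{eq:density}
\frac{dP_\infty}{dQ_j}=m^{-\gamma\chi+O(\eta)}\quad\text{on }G_j,\qquad P_\infty(A_{j,r})\le r^{-\chi}m^{O(\eta)}.
\end{equation}
So $N=\sum_{j\in\mathcal J}\1_{G_j}$ has mean $\E_\infty N=m^{\chi_0-\kappa+O(\eta)}$, by \eqref{eq:saddle}.

Let $i,j\in\mathcal J$ with $j-i\ge2$, and let $r$ be the largest power of two not exceeding $\min(b,(j-i)/2)$. The increments that determine $A_{i,r}$ belong to the left block of cell $j$. Their distances from its center lie between $(j-i)/4$ and $2(j-i)$ cell lengths. Lemma~\ref{lem:LR}(c) and \eqref{eq:density} give
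\[
P_\infty(G_i\cap G_j)\le m^{-\gamma\chi+O(\eta)}Q_j(A_{i,r})\le m^{-\gamma\chi+O(\eta)}r^{-\chi}.
\]
For $|i-j|\le1$ we use the bound $P_\infty(G_j)$. Summing and using \eqref{eq:saddle}, we get
\[
\E_\infty N^2\le m^{O(\eta)}\Big(\sum_{u=1}^{2b}u^{-\chi}+mb^{-\chi}\Big)\E_\infty N\le m^{\chi_0+O(\eta)}\,\E_\infty N.
\]
By \eqref{eq:saddle} again, $S\ge yN$ with $y=m^{-\chi_0-2\eta}$. Cauchy--Schwarz now yields
\[
\E_\infty\Big[\frac S{1+S}\Big]\ge\frac{(y\E_\infty N)^2}{y\E_\infty N+y^2\E_\infty N^2}\ge m^{-O(\eta)}\,y\E_\infty N\ge m^{-\kappa-O(\eta)}.
\]
Since $\eta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Optimality under sampling}
\begin{proof}[Proof of Theorem~\ref{thm:sample}]
By \eqref{eq:holder} we may work in the reference model. The upper bound is Proposition~\ref{prop:upper}. Every grid-valued $\tau$ has $\E^\circ|\tau-\theta|\ge c/m$, which settles the singular case.

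In the regular case, let the blocks of Section~\ref{sec:spurious} be spanned by the grid increments. For $t$ in cell $j$, the likelihood ratio of $P_t$ to $P_\infty$ on the first $j+b$ increments is $\Lambda_j\Upsilon_t$. Here $\Upsilon_t$ is the ratio of the conditional densities of the $j$-th increment given the others. Each coordinate contributes
\[
\log(\varsigma_\infty/\varsigma_t)+\tfrac12(\zeta_\infty^2-\zeta_t^2)
\]
to $\log\Upsilon_t$, where $\varsigma$ is the conditional standard deviation and $\zeta$ the standardized residual under the indicated law. Lemma~\ref{lem:LR}(d) gives $\E_{Q_j}|\log\Upsilon_t|\le C$.

Let $\bar\Lambda_j$ be the average of $\Lambda_j\Upsilon_t$ over $t$ in the cell. By the inequalities of Jensen and Markov, $G_j'=\{\bar\Lambda_j\ge e^{-2C}\Lambda_j\}$ has $Q_j$-probability at least $1/2$.

Now consider separately the event $\theta\ge4/5$ and the events that $\theta$ lies in a cell $j\in\mathcal J$. Since $(j+b)/m\le3/5$, every sampled rule satisfies
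\begin{align*}
\E^\circ|\tau-\theta|&\ge\frac1{25}P_\infty(\tau\le3/5)+\frac b{m^2}\sum_{j\in\mathcal J}\E_\infty\big[\bar\Lambda_j;\ \tau>(j+b)/m\big]\\
&\ge\frac1{25}\,\E_\infty\min\Big(1,\frac b{m^2}\sum_{j\in\mathcal J}\bar\Lambda_j\Big).
\end{align*}
By Proposition~\ref{prop:second}, the right side is at least $m^{-\kappa-o(1)}$. We conclude with \eqref{eq:loss}.
\end{proof}

\section{Adversarial quickest detection}\label{sec:adv}

We now prove Theorem~\ref{thm:main}. Since $\underline J\le\overline J$, it suffices to bound $\overline J$ from above and $\underline J$ from below.

\subsection{The robust stopping rule}
\begin{proposition}\label{prop:robust}
Under Assumption~\ref{asm}, $\overline J(\ep)\le\ep^{\beta-o(1)}$.
\end{proposition}
\begin{proof}
Fix $\eta>0$. Let $m$ be the largest integer with
\[
\ep\le m^{-\kappa/q-(H+3\eta)/k},
\]
and use the rule $\tau_m$ of Proposition~\ref{prop:upper}. Given $\lambda_i\in\mathcal P_i(\ep)$, choose couplings $(\X^{(i)},\Z^{(i)})$ of $\mu_i$ and $\lambda_i$ whose distances $\mathsf d_i$ satisfy $\|\mathsf d_i\|_{L^q}\le2\ep$. Take the two couplings and $\theta$ independent. Let $X$ and $Z$ be the first levels of the two concatenations. By Lemma~\ref{lem:rigid},
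\[
\sup_{t\le1}|Z_t-X_t|\le\Xi_1\mathsf d_1^k+2\,\Xi_2\mathsf d_2^k.
\]
The right side is at most $m^{-H-\eta}$ unless, for some $i$, either $\Xi_i>m^\eta/3$ or $\mathsf d_i^k>m^{-H-2\eta}$.

The first event has probability $O(1/m)$, because $\Xi_i$ has all moments under $\mu_i$ as well. For $q<\infty$, the second has probability at most
\[
\big(2\ep m^{(H+2\eta)/k}\big)^q\le2^qm^{-\kappa}.
\]
For $q=\infty$ it has probability zero once $m$ is large. Proposition~\ref{prop:upper} and \eqref{eq:holder} therefore give $\E^{\lambda_1,\lambda_2}[Y_{\tau_m}]\le m^{-\kappa+o(1)}$, uniformly in $\lambda_1,\lambda_2$. Let $\ep\to0$ and then $\eta\to0$.
\end{proof}

\subsection{A least favorable model}\label{sec:lf}
The adversary inserts a false change into the pre-change path. For a regular change, it picks a cell around which the noise already resembles a change at coarse scales. It then supplies the fine scales by resampling that one cell.

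\begin{proposition}\label{prop:lf}
Under Assumption~\ref{asm},
\[
\sup_{\lambda_1\in\mathcal P_1(\ep)}\inf_\tau\E^{\lambda_1,\mu_2}[Y_\tau]\ge\ep^{\beta+o(1)}.
\]
\end{proposition}
\begin{proof}
Fix a small $\eta>0$ and let $m$ be large. In Steps 1--3 we use the reference model.

\emph{Step 1: inserting a change.} From $\X^{(1)}\sim\mu_1^\circ$ and auxiliary randomness we construct an event $F$, a time $\vartheta\le1/2$ and a path $\Z\in\Omega$. Off $F$, we have $\Z=\X^{(1)}$. On $F$, the path $\Z$ is obtained by replacing the increments of $\X^{(1)}$ on one interval of length $1/m$ that contains $\vartheta$. We arrange that $\PP(F)\ge m^{-\kappa-o(1)}$ and that, for some $D\in[1/m,1/10]$,
\begin{equation}\label{eq:dom}
\E[f(\vartheta,\Z);F]\le6D\,\E^\circ[f(\theta,\X)]
\end{equation}
whenever $f(t,\bz)\ge0$ is measurable and depends on $\bz$ only through $[0,t+D]$.

For a singular change, take $D=1/m$. Let $F$ be an independent event of probability $1/m$, and let $\vartheta$ be independent and uniform on $[1/3,1/2]$. On $F$, replace the increments on $[\vartheta,\vartheta+D]$ by those of an independent path with law $\mu_2^\circ$. Given $F$ and $\vartheta=t$, the path $\Z$ has law $P_t$ up to time $t+D$. So \eqref{eq:dom} holds.

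For a regular change, use the full blocks in Section~\ref{sec:spurious}. Put $D=b/m$ and $S=bm^{-2}\sum_{j\in\mathcal J}\Lambda_j$. Given $\X^{(1)}$, select at most one cell, choosing $j\in\mathcal J$ with probability
\[
\frac{bm^{-2}\Lambda_j}{1+S}.
\]
Let $F$ be the event that a cell is selected. Then $\PP(F)\ge m^{-\kappa-o(1)}$ by Proposition~\ref{prop:second}.

Suppose that $j$ is selected. Consider the reference model conditioned on $\theta$ lying in cell $j$. In that model, take the conditional law of $\theta$ and of the rough increments within the cell, given the two blocks. Draw $\vartheta$ and the new increments from this law, evaluated at the blocks of $\X^{(1)}$.

The selection probability is at most $bm^{-2}\Lambda_j$. Hence, on the event that $j$ is selected, the law of the blocks is at most $bm^{-2}$ times their law under a change in cell $j$. Full blocks determine the rough increments on their intervals. The same domination therefore holds for $\vartheta$ together with the restriction of $\Z$ to $[0,(j+b)/m]$. We have $\vartheta+D\le(j+b)/m$, and each cell has prior mass $1/m$. Summing over $j$ gives \eqref{eq:dom}.

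\emph{Step 2: the transport cost.} Canceling the replacement on part of $F$ preserves \eqref{eq:dom}. First use an independent coin to reduce $\PP(F)$ to $m^{-\kappa-\eta}$. For large $m$, this coin keeps the replacement with probability at most $1/2$.

Next, cancel it if a component of $\X^{(1)}$ has $p$-variation above $m^\eta$ on $[0,2]$. Cancel it also if a component of either path has $p$-variation above $m^{-H+\eta}$ on the replaced interval. These events have probability $O(m^{-3})$. For $\X^{(1)}$ this follows from the moments of its $(H-\eta/2)$-H\"older norm. For $\Z$ it follows from the same moments for both regimes and \eqref{eq:dom}, since the replaced interval lies in $[0,\vartheta+D]$.

We still write $F$ for the remaining event. By Lemma~\ref{lem:surgery},
\begin{equation}\label{eq:cost}
\tfrac12m^{-\kappa-\eta}\le\PP(F)\le m^{-\kappa-\eta},\qquad
\mathsf d(\X^{(1)},\Z)\le Cm^{-H/k+2\eta}\1_F.
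\end{equation}
Because of the coin, the law $\lambda_1^\circ$ of $\Z$ satisfies $\lambda_1^\circ\ge\mu_1^\circ/2$.

\emph{Step 3: the risk.} Let $\tau$ be any stopping time. Let $\mathcal R(\tau)$ be the expectation of $|\tau-\theta|$ under the laws $\lambda_1^\circ,\mu_2^\circ$ and the uniform prior. On $\{\theta\ge4/5\}$ the observed path has law $\lambda_1^\circ$ up to time $3/5$. Thus
\[
\PP\big(F,\ \tau(\Z)\le\vartheta+D\big)\le\lambda_1^\circ(\tau\le3/5)\le25\,\mathcal R(\tau).
\]
By \eqref{eq:dom} and $\lambda_1^\circ\ge\mu_1^\circ/2$,
\[
\PP\big(F,\ \tau(\Z)>\vartheta+D\big)\le6D\,\E^\circ\big[\1_{\{\tau>\theta+D\}}\big]\le6\,\E^\circ|\tau-\theta|\le12\,\mathcal R(\tau).
\]
Adding the two bounds gives $\mathcal R(\tau)\ge\PP(F)/37\ge cm^{-\kappa-\eta}$.

\emph{Step 4: the nominal model.} Apply the same randomized map to $\X^{(1)}\sim\mu_1$, and let $\lambda_1$ be the law of the result. By \eqref{eq:holder}, the event $F$ now has probability at most $m^{-\kappa}$ for large $m$. So \eqref{eq:cost} gives
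\[
W_q(\lambda_1,\mu_1)\le m^{-\kappa/q-H/k+3\eta}.
\]
Step 3, \eqref{eq:holder} and \eqref{eq:loss} give $\inf_\tau\E^{\lambda_1,\mu_2}[Y_\tau]\ge m^{-\kappa-2\eta}$. Take the least $m$ for which $m^{-\kappa/q-H/k+3\eta}\le\ep$. Let $\ep\to0$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Propositions~\ref{prop:robust} and~\ref{prop:lf}. The second leaves the post-change law at $\mu_2$, which proves the last assertion too.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{asm}, we have determined the exponent of the Wasserstein minimax risk of \cite{WC}, with an explicit rule and an explicit adversary that attain it. The exponent combines the sampling exponent $\kappa$, the cost $m^{-H/k}$ of replacing one cell, and the order $q$, which decides how much the adversary saves by acting rarely. Logarithmic factors are left open, as is the excess risk when $\kappa=0$. Our rules are built from increments of the first level. We have not determined the truncation level that a signature half-space rule would need in order to match them.

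\begin{thebibliography}{99}
\bibitem{Be} N. Berestycki, An elementary approach to Gaussian multiplicative chaos, \emph{Electron. Commun. Probab.} 22 (2017).
\bibitem{BP} N. Berger and Y. Peres, Detecting the trail of a random walker in a random scenery, \emph{Electron. J. Probab.} 18 (2013).
\bibitem{BCM} A. N. Bhagoji, D. Cullina and P. Mittal, Lower bounds on adversarial robustness from optimal transport, \emph{NeurIPS} (2019).
\bibitem{Bi} M. Bibinger, Cusum tests for changes in the Hurst exponent and volatility of fractional Brownian motion, arXiv:1904.04556.
\bibitem{CF} A. Chronopoulou and G. Fellouris, Optimal sequential change detection for fractional diffusion-type processes, \emph{J. Appl. Probab.} 50 (2013), 29--41.
\bibitem{CQ} L. Coutin and Z. Qian, Stochastic analysis, rough path analysis and fractional Brownian motions, \emph{Probab. Theory Related Fields} 122 (2002), 108--140.
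\bibitem{DM} B. Davis and I. Monroe, Randomly started signals with white noise, \emph{Ann. Probab.} 12 (1984), 922--925.
\bibitem{DS} L. D\"umbgen and V. G. Spokoiny, Multiscale testing of qualitative hypotheses, \emph{Ann. Statist.} 29 (2001), 124--152.
\bibitem{FV} P. K. Friz and N. B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
\bibitem{HP} M. Hairer and N. S. Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, \emph{Ann. Probab.} 41 (2013), 2544--2598.
\bibitem{KMS} M. Kac, W. L. Murdock and G. Szeg\H{o}, On the eigen-values of certain Hermitian forms, \emph{J. Rational Mech. Anal.} 2 (1953), 767--800.
\bibitem{Mi} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, \emph{Quart. J. Math.} 11 (1960), 50--59.
\bibitem{MSZ} A. A. Muravlev, A. N. Shiryaev and M. V. Zhitlukhin, Sequential changepoint detection for fractional Brownian motion under an interval criterion, arXiv:2612.19356.
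\bibitem{NS} I. Norros and E. Saksman, Local independence of fractional Brownian motion, arXiv:0711.4809.
\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, \emph{Bernoulli} 5 (1999), 571--587.
\bibitem{Pi} J. Picard, Representation formulae for the fractional Brownian motion, arXiv:0912.3168.
\bibitem{Sh} A. N. Shiryaev, On optimum methods in quickest detection problems, \emph{Theory Probab. Appl.} 8 (1963), 22--46.
\bibitem{TV} A. G. Tartakovsky and V. V. Veeravalli, General asymptotic Bayesian theory of quickest change detection, \emph{Theory Probab. Appl.} 49 (2005), 458--497.
\bibitem{UVM} J. Unnikrishnan, V. V. Veeravalli and S. P. Meyn, Minimax robust quickest change detection, \emph{IEEE Trans. Inform. Theory} 57 (2011), 1604--1614.
\bibitem{WC} M. Wang and P. Chakraborty, Quickest detection with rough path signatures, arXiv:2607.22958.
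\bibitem{XLV} L. Xie, Y. Liang and V. V. Veeravalli, Distributionally robust quickest change detection using Wasserstein uncertainty sets, \emph{AISTATS} (2024).
\bibitem{Ya} P. A. Yaskov, Spontaneously started signals with white noise, \emph{Teor. Veroyatnost. i Primenen.} 69 (2024), 712--728.
\end{thebibliography}

\appendix
\section{Canonical correlations of adjacent blocks}\label{app}

\subsection{Logarithmic coordinates}
Put $U_x^\pm=e^{-Hx}B_{\pm e^x}$ and $g_\pm(y)=(e^{\pm ie^y}-1)e^{-Hy}$. The harmonizable representation of $B$ gives, for signs $\iota,\iota'$,
\[
\E[U_x^\iota U_{x'}^{\iota'}]=c\operatorname{Re}\int_\R g_\iota(x+y)\overline{g_{\iota'}(x'+y)}\,dy.
\]
With $z=-H-i\xi$, the Fourier transforms are
\[
\widehat g_\pm(\xi)=\int_0^\infty(e^{\pm iu}-1)u^{z-1}du=\Gamma(z)e^{\pm i\pi z/2}.
\]
Thus $|\widehat g_\pm|^2=|\Gamma(z)|^2e^{\pm\pi\xi}$ and $\widehat g_+\overline{\widehat g_-}=|\Gamma(z)|^2e^{-i\pi H}$. Apply Plancherel's formula and take real parts. Both $U^+$ and $U^-$ have spectral density $f$, and their cross-spectral density is $\rho f$, where
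\[
f(\xi)=c\,|\Gamma(-H+i\xi)|^2\cosh\pi\xi,\qquad\rho(\xi)=\frac{\cos\pi H}{\cosh\pi\xi}.
\]

Since $|\Gamma(1/2+i\xi)|^2=\pi/\cosh\pi\xi$, the density $f(\xi)$ is a constant multiple of $|\Theta(i\xi)|^2$, with
\[
\Theta(z)=\frac{\Gamma(1-H+z)}{(H+z)\,\Gamma(1/2+z)}.
\]
On the half-plane $\operatorname{Re}z\ge-\frac12\min(H,1-H)$, this function is analytic and is $O((1+|z|)^{-H-1/2})$. By the Paley--Wiener theorem, it is the Laplace transform of a real function $\varphi$ supported on $[0,\infty)$, with $e^{cu}\varphi(u)\in L^2$. Moreover, $|\widehat\varphi(\xi)|\asymp(1+|\xi|)^{-H-1/2}$.

Normalize $\|\varphi\|_2=1$. Since $\widehat\varphi$ has no zeros, the map $U_x^+\mapsto U_x:=\varphi(x-\cdot)$ extends to an isometry of $\mathcal H$ onto $L^2(\R)$. Under this isometry $K$ is the Fourier multiplier $\rho$, that is, convolution with
\[
\mathsf k(x)=\frac{\cos\pi H}{2\pi\cosh(x/2)}.
\]

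\subsection{Hilbert--Schmidt estimates}
\begin{proof}[Proof of Lemma~\ref{lem:spec}]
The multiplier $\rho$ is real with supremum norm $\rho_0$, which proves the first assertion.

Let $Wg=\int g(x)U_x\,dx$. This is a Fourier multiplier of modulus $|\widehat\varphi|$. Since $|\rho|\le C|\widehat\varphi|$, we have $K=WM$ with $M$ bounded. For every bounded operator $T$, it follows that
\begin{equation}\label{eq:HS}
\|TK\|_{\HS}^2\le C\|TW\|_{\HS}^2=C\int_\R\|TU_x\|^2dx.
\end{equation}

Let $V$ lie in the closed span of $\{U_y:x_1\le y\le x_2\}$. Its elements vanish to the right of $x_2$. So $\|E_VU_x\|^2\le\int_{x-x_2}^\infty\varphi^2$ for $x>x_2$. The map $U_x\mapsto U_{-x}$ extends to an isometry, which gives the corresponding bound for $x<x_1$. Therefore
\begin{equation}\label{eq:outside}
\int_{\R\setminus[x_1,x_2]}\|E_VU_x\|^2dx\le2\int_0^\infty u\varphi(u)^2du<\infty.
\end{equation}
Taking $x_2-x_1=\log8$ in \eqref{eq:HS} and \eqref{eq:outside} proves (a).

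Now let $V$ be a block of length $b$. Then \eqref{eq:outside} applies with $[x_1,x_2]=[-1,\ell_b]$. For $0\le x\le\log b$, put $a=H/(1+H)$, $i=\lfloor x^{1/a}\rfloor$ and $u=\lfloor\exp(i^a)\rfloor$. We have $u\in\mathcal N\cap[0,b]$ and $0\le x-i^a\le C(1+x)^{-1/H}$. Approximating $B_{e^x}$ by $B_{1/2+u}-B_{1/2}\in V$ gives
\[
\|(I-E_V)U_x\|\le C(1+x)^{-1}+Ce^{-Hx}.
\]
Consequently,
\[
\int_\R\big\|E_VU_x-\1_{[0,\ell_b]}(x)U_x\big\|^2dx\le C.
\]
Let $\Pi_b$ be multiplication by $\1_{[0,\ell_b]}$. The same bound holds with $\Pi_b$ in place of $E_V$, because $\int u\varphi(u)^2du<\infty$.

Write $\approx$ for equality up to a uniformly bounded Hilbert--Schmidt error. By \eqref{eq:HS}, $E_VK\approx\Pi_bK$. Also $\Pi_bK(I-\Pi_b)\approx0$, because $\int|x|\mathsf k(x)^2dx<\infty$. Taking adjoints as well, we obtain
\[
E_VK\approx\Pi_bK\approx\Pi_bK\Pi_b\approx K\Pi_b\approx KE_V.
\]
Multiplying on the left by $I-E_V$ proves (b). For two blocks whose smaller length is $b$, these relations also give $E_{V_-}KE_{V_+}\approx\Pi_bK\Pi_b$.

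Put $\ell=\ell_b\ge1$ and $\mathsf k^\circ(x)=\sum_{i\in\mathbb Z}\mathsf k(x+i\ell)$. For $|x|\le\ell$ we have $|\mathsf k^\circ(x)-\mathsf k(x)|\le Ce^{-(\ell-|x|)/2}$. So the squared Hilbert--Schmidt distance from $\Pi_bK\Pi_b$ to periodic convolution with $\mathsf k^\circ$ on $[0,\ell]$ is at most $C\int_0^\ell ye^{-y}dy\le C$.

The periodic operator has eigenvalues $\rho(2\pi i/\ell)$, $i\in\mathbb Z$. Let $(\rho_i^*)$ be their absolute values in decreasing order. Mirsky's inequality \cite{Mi} bounds the $\ell^2$ distance between the ordered singular values of two operators by their Hilbert--Schmidt distance. Hence $\sum_i(\rho_i-\rho_i^*)^2\le C$, while $\sum_i(\rho_i^*)^2=O(\ell)$.

Since $G$ is smooth and even, $|G(u)-G(v)|\le C(u+v)|u-v|$ for $u,v\in[0,\rho_0]$. Cauchy--Schwarz gives
\[
\sum_iG(\rho_i)=\sum_{i\in\mathbb Z}G\big(\rho(2\pi i/\ell)\big)+O(\sqrt\ell).
\]
The function $G\circ\rho$ is integrable and has bounded variation, so the last sum is $\frac{\ell}{2\pi}\int_\R G(\rho(\xi))\,d\xi+O(1)$. This proves (c).
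\end{proof}

\end{document}
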